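# A Short Proof that Two-Context Regression Is a Minimal Oracle for Block MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohatgi and Foster showed that reward-free exploration in Block MDPs and *two-context regression* reduce to one another in polynomial time. We give a short, self-contained proof. For sufficiency, we kill each transition with the probability that an optimal contrastive classifier assigns to its being real. The killed process is covered by the data already collected, and the classifier gives both its transition density and a reward for reaching each latent state. For necessity, we let the reinforcement learning oracle combine its own outputs. The same exploration algorithm also shows that one-context regression suffices under reset access. In both access models, the policy cover shrinks from $H^2S^2$ to $HS$ policies, where $H$ is the horizon and $S$ is the number of latent states.

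## 1 Introduction

Reinforcement learning (RL) algorithms for rich observations are usually built on a supervised learning subroutine, or *oracle*. An oracle is *minimal* if it suffices for RL and can itself be implemented using RL. Rohatgi and Foster [RF25] found such an oracle for reward-free episodic RL in Block MDPs: regression on pairs of observations.

Their proof is long, largely because of latent states that are hard to reach. Regression gives no guarantee at these states, so a learned reward may be wrong there, and a policy may exploit the error. They control this with truncated MDPs and a layer-by-layer induction inside an outer discovery loop. This suggests a question:

> *Can the regression problem be chosen so that the learner only plans where its estimates are accurate?*

We show that it can, by making real transitions rare in the contrastive dataset.

### 1.1 Background: Block MDPs and Contrastive Regression

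In a Block MDP, each observation determines a hidden latent state, and the latent states drive the dynamics. The algorithm HOMER [MHKL20], on which [RF25] builds, trains a classifier to distinguish real transitions from fake ones.

Suppose that real successors have law $P$, fake successors have law $\mu$, and fakes are $L$ times as frequent. The optimal classifier is $f=P/(P+L\mu)$, so

$$(1-f)\,P=L\,f\,\mu. \tag{1}$$

The left side is the true dynamics, killed with probability $f$. The right side is a distribution we can sample, multiplied by a bounded weight we can learn. Our sufficiency proof follows from this identity.

### 1.2 Contributions

**A short proof of minimality (Section 3).** We prove both directions of the equivalence. The only outside tools are the inequalities of Markov, Jensen and Hoeffding. The two proofs compare as follows.

| Task | In [RF25] | Here |
|---|---|---|
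| Hard-to-reach states | Truncated MDPs, truncated covers, backup policies, nested loops | One killed process and one loop |
| A reward for each state | Bump functions of estimated kinematics, with a perturbation analysis | The function $f$ itself, by an exact identity |
| Policy optimization | Policy search by dynamic programming, with further regressions | Value iteration with sample averages |
| Special states in the converse | A separate reduction with nine cases | Running one gadget twice |
| Combining policies in the converse | Loss regressions, a further reduction, an exchangeability lemma | The RL oracle, with policies as actions |

Sufficiency is proved in its general form, with a smaller cover. Necessity is proved with the sample bound stated in [RF25]. Its running time matches that of their reduction, but both can exceed the time bound printed in their theorem; see Remark 3.3.

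**The reset theorem as a consequence (Section 4).** With resets, two-context regression reduces to one-context regression on the datasets we use. No second analysis of exploration is needed.

We do not treat the separate cryptographic lower bound of [RF25] for Low-Rank MDPs. Appendix A credits the ideas we borrow.

## 2 Preliminaries

The definitions in this section are those of [RF25].

### 2.1 Block MDPs and Access Models

Fix a class $\Phi$ of maps from an observation space $\mathcal X$ to a latent space $\mathcal S$ of size $S$. A *$\Phi$-decodable Block MDP* has a horizon $H$, an action set of size $A$, and an unknown decoder $\phi\in\Phi$. An episode evolves by

$$s_1\sim P_1,\qquad x_h\sim O_h(\cdot\mid s_h),\qquad s_{h+1}\sim P_{h+1}(\cdot\mid s_h,a_h),$$

where $O_h(\cdot\mid s)$ is supported on $\phi^{-1}(s)$. The learner sees $x_h$ and chooses $a_h$. We regard any function of latent states as a function of observations through $\phi$.

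A *policy* $\pi$ maps the step and current observation to a distribution over actions. We write $d_h^\pi(s)=\Pr^\pi[s_h=s]$. With *episodic access*, the learner runs episodes from the start. With *reset access*, it may also draw a fresh successor of any observation it has seen, under any action.

### 2.2 Computational Problems

**Definition 2.1 (Reward-free RL).** An algorithm is *$(N_{\rm RL},K_{\rm RL})$-efficient* if the following holds for every $\Phi$-decodable Block MDP and all $\epsilon,\delta\in(0,1/2)$. It uses at most $N_{\rm RL}(\epsilon,\delta,H,A)$ episodes or queries. It returns a set $\Psi$ of at most $K_{\rm RL}(\epsilon,\delta,H,A)$ policies, called a *cover*. With probability at least $1-\delta$,

$$\max_{\pi\in\Psi}d_h^\pi(s)\ge\max_\pi d_h^\pi(s)-\epsilon\qquad\text{for all }h,s.$$

**Definition 2.2 (Regression).** Fix $\phi\in\Phi$, and let $y\in\{0,1\}$.

- A random pair $(x,y)$ is *realizable* if $\mathbb E[y\mid x]=f(\phi(x))$ for some $f$.
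- A random triple $(x_1,x_2,y)$, with $s_i=\phi(x_i)$, is *realizable* if $\mathbb E[y\mid x_1,x_2]=f(s_1,s_2)$ for some $f$, and $x_1,x_2$ are independent given $s_1$ and also given $s_2$.

An *$N_{\rm reg}$-efficient one-context* (respectively, *two-context*) *regression algorithm* takes at least $N_{\rm reg}(\epsilon,\delta)$ independent copies of a realizable pair (respectively, triple). With probability at least $1-\delta$, it returns a $[0,1]$-valued predictor whose mean squared distance from $f$ is at most $\epsilon$.

Oracles return circuits. *Oracle time* charges each oracle call by the length of its input. As is implicit in the bounds of [RF25], arithmetic operations and evaluations of returned circuits have unit cost.

**Fact 2.3.** *A triple is realizable if and only if it can be generated by drawing $(s_1,s_2,y)$ and then independently drawing each $x_i$ from a distribution $q_i(\cdot\mid s_i)$ supported on $\phi^{-1}(s_i)$.*

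*Proof.* A triple generated this way satisfies the definition. Conversely, the condition on $y$ makes it independent of $(x_1,x_2)$ given $(s_1,s_2)$. By the other two conditions, the law of $x_2$ given $(s_1,s_2)$ depends only on $s_2$, and the law of $x_1$ given $(s_1,x_2)$ depends only on $s_1$. ∎

### 2.3 Regularity

The following condition is used only for necessity.

**Definition 2.4.** The class $\Phi$ is *regular* if there are elements $0,1\in\mathcal S\cap\mathcal X$ with $\phi^{-1}(b)=\{b\}$ for all $\phi\in\Phi$ and $b\in\{0,1\}$.

## 3 Minimality of Two-Context Regression for Episodic RL

### 3.1 Sufficiency: Exploring with a Killed Process

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be any class, and put $B=HAS/(\epsilon\delta)$. Given an $N_{\rm reg}$-efficient two-context regression oracle, Algorithm 1 solves reward-free episodic RL with $K_{\rm RL}\le HS$. Its number of episodes and its oracle time are at most*

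$$B^C\,N_{\rm reg}(B^{-C},B^{-C}).$$

This is [RF25, Theorem C.1] with $HS$ in place of $H^2S^2$. Substituting a polynomial for $N_{\rm reg}$ gives [RF25, Theorem 3.1].

The algorithm maintains a list $\Gamma$ of policies. Let $\mu_h$ denote the law of $x_h$, and also of $s_h$, under a uniformly random member of $\Gamma$. Set

$$\sigma=\frac{\epsilon}{4HS},\qquad L=\frac{HS}{\sigma^2},\qquad \eta=\frac{\epsilon}{24L},\qquad n=\Big\lceil\frac1\eta\ln\frac{2HS}{\delta}\Big\rceil,$$

$$\beta=\frac{\delta}{10H^2SAn},\qquad \zeta=\frac{\beta\eta}{2HAL^2},\qquad m=\lceil\zeta^{-2}\rceil .$$

These numbers and their inverses are bounded by polynomials in $B$. Take $C$ large enough that $B^{-C}\le\zeta^2/2$. Every random draw below is fresh.

> **Fit.** For each $h<H$ and action $a$, generate triples $(x,x',y)$ as follows. Draw $x\sim\mu_h$. With probability $1/(L+1)$, play $a$, let $x'$ be the next observation, and set $y=1$. Otherwise, draw $x'\sim\mu_{h+1}$ from a new episode and set $y=0$.
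>
> Call the oracle on $N_{\rm reg}(B^{-C},B^{-C})$ triples, with both tolerances $B^{-C}$. Denote its output by $\hat f_h(\cdot,a,\cdot)$.

> **Plan$(k,r)$**, for a reward $r(x,a)\in[-1,1]$ at step $k$. Set $Q_k=r$, and write $V_h(x)=\max_aQ_h(x,a)$. For $h=k-1,\dots,1$, draw $z_1,\dots,z_m\sim\mu_{h+1}$ and set
> $$Q_h(x,a)=\operatorname{clip}_{[-1,1]}\Big(\frac Lm\sum_{j=1}^m\hat f_h(x,a,z_j)\,V_{h+1}(z_j)\Big).$$
> Return a *policy* that is greedy for $Q_1,\dots,Q_k$. Also return a *value* $v$, the average of $V_1$ over $m$ initial observations.

> **Algorithm 1: Reward-free RL from regression.**
>
> 1. Start with $\Gamma=(\pi_0)$, for an arbitrary policy $\pi_0$.
> 2. Run Fit, and let $(\hat\pi,v)=\mathrm{Plan}(H,-1)$. If $1+v>\epsilon/3$, append $\hat\pi$ to $\Gamma$ and repeat this step. If this happens $HS$ times, stop and return $\{\pi_0\}$.
> 3. For each $h<H$, set $Z_h=\emptyset$ and repeat the following $n$ times. Draw a *target* $z\sim\mu_{h+1}$, and put $\hat r_z=\hat f_h(\cdot,\cdot,z)$. Add $z$ to $Z_h$ if $|Z_h|<S$ and the value of $\mathrm{Plan}(h,|\hat r_z-\hat r_{z'}|)$ exceeds $3\eta$ for every $z'\in Z_h$.
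> 4. Return $\pi_0$ together with the policies of $\mathrm{Plan}(h,\hat r_z)$, for all $h<H$ and $z\in Z_h$.

**Proof overview.** By (1), Plan is value iteration in the killed process. Every policy in that process has density at most $L$ with respect to $\mu_h$, so Plan is accurate however poor $\Gamma$ is.

Step 2 looks for the policy most likely to be killed. Killing is likely only at states that $\Gamma$ rarely visits, so each appended policy discovers a state. When the loop ends, the killed process is close to the true one under every policy.

Finally, the expected reward $f_h(\cdot,\cdot,z)$ is exactly proportional to the probability of reaching $\phi(z)$ alive. The comparisons in Step 3 only remove duplicates. Appendix B gives the proof.

### 3.2 Necessity: Combining Policies with the RL Oracle

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\Phi$ be regular. Suppose that a reward-free episodic RL oracle satisfies*

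$$N_{\rm RL}\le N^\circ\Big(\frac{AH}{\epsilon\delta}\Big)^c,\qquad K_{\rm RL}\le K^\circ\Big(\frac{AH}{\epsilon\delta}\Big)^c,$$

*where $c\ge1$ and $1\le K^\circ\le N^\circ$. Then Algorithm 2 solves two-context regression with*

$$N_{\rm reg}(\epsilon,\delta)\le N^\circ\Big(\frac{S}{\epsilon\delta}\Big)^{Cc}.$$

*Its oracle time is at most $K^\circ\log_2(2K^\circ)$ times this bound.*

**Remark 3.3 (Running time).** Theorem 3.2 of [RF25] is the case $K^\circ=N^\circ$, except that its time bound is printed without the factor $K^\circ\log_2(2K^\circ)$. We obtain that printed bound when $K^\circ\le S^{O(c)}$, as holds for the covers of Theorem 3.1. We do not prove it in general, and the reduction of [RF25] does not achieve it in general either. For each policy in the first cover, their subroutine TwoRed reruns the oracle and tests every policy returned. With $N$ episodes per call and covers of size $K$, this takes at least order $KN+K^2\log K$ steps. Our running time is this quantity times $\operatorname{poly}(S/(\epsilon\delta))$.

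The reduction uses two MDPs of horizon two. Each episode consumes one sample $(x_1,x_2,y)$. In this subsection and Appendix C, set

$$\eta=\frac{\epsilon}{10S},\qquad k=\lceil\eta^{-1/2}\rceil,\qquad R=\lceil S\ln(2/\epsilon)\rceil,\qquad \beta=\frac{\delta}{2R+2}.$$

- **The prediction MDP $M_b$**, for $b\in\{0,1\}$. Show $x_1$ and receive an action $a\in\{0,1/k,\dots,1\}$. Then show $b$ with probability $(a-y)^2$, and otherwise show $x_2$.
- **The selection MDP $M_\Lambda$**, for a list $\Lambda$ of functions $\mathcal X\to[0,1]$. Show $x_2$ and receive an action $g\in\Lambda$. Then show $0$ with probability $(g(x_1)-y)^2$, and otherwise show $1$.

Only the first action matters, so we identify a policy with its first step. We call a policy for $M_\Lambda$ a *selector*.

> **Algorithm 2: Regression from reward-free RL.** Divide the data into $2R+2$ equal blocks. Every oracle call has accuracy $\eta$ and failure probability $\beta$.
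>
> 1. Run the oracle on $M_0$ and $M_1$, using one block each. Let $G$ consist of the mean-action functions $g_\pi(x)=\mathbb E_{a\sim\pi(x)}[a]$ of all returned policies.
> 2. Let $\Lambda$ contain just the zero function. Repeat $R$ times:
>    - For each $g\in G$, run the oracle on $M_{\Lambda\cup\{g\}}$. These calls all share one new block. Let $W$ be the total number of selectors returned.
>    - Estimate each selector's probability of reaching $1$, using $\lceil\eta^{-2}\ln(2W/\beta)\rceil$ samples from another new block. Keep the selector $\pi$ with the largest estimate, and add the corresponding $g$ to $\Lambda$.
> 3. For the last selector $\pi$, return the predictor $(x_1,x_2)\mapsto\mathbb E_{g\sim\pi(x_2)}[g(x_1)]$.

**Proof overview.** As in [RF25], reaching a state $s\ne b$ in $M_b$ requires predicting $y$ well on the event $s_2=s$. Using both values of $b$ gives a good predictor for every $s$. Choosing among these predictors after seeing $x_2$ is itself an RL problem.

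One call on $M_G$ would already give a polynomial reduction. We build $\Lambda$ greedily only to keep the action set small, which makes the sample bound linear in $N^\circ$. Appendix C gives the proof.

## 4 One-Context Regression for RL with Reset Access

**Theorem 4.1.** *Under reset access, the conclusion of Theorem 3.1 holds with a one-context regression oracle, for a different absolute constant $C$.*

This gives [RF25, Theorems 4.1 and E.1], again with $HS$ policies.

**Proof overview.** Only Fit changes. Resets let us hold $x$ fixed and resample $(x',y)$, so one-context regression learns $f_h(x,a,\cdot)$ for any sampled $x$. A second round of regressions learns which of these functions to use at a new observation. Appendix D gives the proof.

## 5 Discussion and Future Work

The oracle is used only inside Fit, and Algorithm 1 calls it at most $H^2SA$ times, independently of $\epsilon$ and $\delta$. We have not optimized the polynomial exponents. We do not know whether the dependence on $K^\circ$ can be removed from the running time in Theorem 3.2.

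## Appendix A: Additional Related Work

**Block MDPs.** The closest work is [RF25], and we know of no other proof of its equivalence. The contrastive dataset, and the grouping of observations with similar classifier outputs, come from [MHKL20], which assumes that all states are reachable with non-negligible probability. [RF25] removes that assumption using truncation and iterative discovery from [GMR23]. The algorithm of [MFR23] also avoids it, but needs an oracle that returns a member of $\Phi$.

**Density ratios.** Unbalanced contrastive datasets are standard in noise-contrastive estimation [GH12], and identity (1) underlies Bennett's acceptance ratio method [Ben76]. Contrastive estimates of transition densities are used for planning in [QWBYW22].

Discarding the mass that the data do not cover is the idea behind the clipped occupancies of [HCJ23]; see also [AFJSX24]. Transition ratios serve as exploration rewards in [AFK24]. Our observation is that a single realizable regression function supplies the killing rule, the killed dynamics and the target rewards together.

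**Planning and exploration.** Plan is a version of the random Bellman operator [Rus97] and the stochastic mesh method [BG04], analyzed by the usual telescoping of Bellman errors. Seeking a policy that escapes the known part of the model is the principle of the $E^3$ algorithm [KS02].

**Reductions to RL.** The MDP $M_0$ is due to [RF25]. The MDP $M_\Lambda$ adapts the bandit reduction of [GMR24], and its greedy use is analyzed like greedy set cover. Appendix D combines two ideas from [RF25]: fixing the first context by resets, and choosing a predictor by its regressed loss.

## Appendix B: Proof of Theorem 3.1

### B.1 The Killed Process

Fix $\Gamma$. For $h<H$, with the convention $0/0=0$, define

$$f_h(s,a,s')=\frac{P_{h+1}(s'\mid s,a)}{P_{h+1}(s'\mid s,a)+L\mu_{h+1}(s')}.$$

For the analysis only, toss a coin after each transition and mark the trajectory as killed with probability $f_h(s_h,a_h,s_{h+1})$. The trajectory is *alive at step $h$* if none of its first $h-1$ transitions killed it. Define

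$$J_h^\pi(g)=\mathbb E^\pi\big[g(x_h,a_h)\,\mathbf 1\{\text{alive at step }h\}\big],\qquad \|g\|_h=\sup_\pi J_h^\pi(|g|).$$

Then $\|\cdot\|_h$ is a seminorm, and $|J_h^\pi(g)|\le\|g\|_h$.

Let $\bar d_h^\pi(s)$ be the probability of being alive and in state $s$ at step $h$. Let $\kappa(\pi)=1+J_H^\pi(-1)$ be the probability of ever being killed. Clearly,

$$d_h^\pi(s)-\kappa(\pi)\le\bar d_h^\pi(s)\le d_h^\pi(s). \tag{2}$$

For a bounded function $V$ on $\mathcal X$, put

$$(T_hV)(x,a)=L\,\mathbb E_{z\sim\mu_{h+1}}\big[f_h(x,a,z)V(z)\big].$$

**Lemma B.1.** *For every policy $\pi$, the following hold.*

1. $J_{h+1}^\pi(V)=J_h^\pi(T_hV)$ *and* $|T_hV|\le\sup|V|$.
2. $\bar d_{h+1}^\pi(s)=L\mu_{h+1}(s)\,J_h^\pi(r_s)$, *where* $r_s=f_h(\cdot,\cdot,s)$.
3. $\|g\|_h\le L\sum_a\mathbb E_{x\sim\mu_h}|g(x,a)|$.
4. $\kappa(\pi)\le\sum_{h=2}^H\sum_s d_h^\pi(s)/(1+L\mu_h(s))$.

*Proof.* Identity (1) holds for each latent transition. Real successors and samples from $\mu_{h+1}$ use the same emissions $O_{h+1}$. Hence

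$$(T_hV)(x,a)=\mathbb E\big[(1-f_h(x,a,x_{h+1}))\,V(x_{h+1})\;\big|\;x_h=x,\ a_h=a\big],$$

which proves part 1. Part 2 is the case $V=\mathbf 1\{\phi(\cdot)=s\}$.

For part 3 with $h\ge2$, apply part 1 to $V=\sum_a|g(\cdot,a)|$ and use $f_{h-1}\le1$. For $h=1$, note that $\mu_1$ is the initial distribution and $L\ge1$.

Since transition probabilities are at most one, $f_{h-1}(\cdot,\cdot,s)\le1/(1+L\mu_h(s))$. A union bound over steps gives part 4. ∎

### B.2 Analysis of Fit and Plan

**Lemma B.2.** *Each oracle call in Fit satisfies, with probability at least $1-\beta$,*

$$\mathbb E_{(x,z)\sim\mu_h\otimes\mu_{h+1}}\big|\hat f_h(x,a,z)-f_h(x,a,z)\big|\le\zeta. \tag{3}$$

*Proof.* The latent triples $(s,s',1)$ and $(s,s',0)$ have probabilities

$$\frac{\mu_h(s)\,P_{h+1}(s'\mid s,a)}{L+1}\qquad\text{and}\qquad\frac{\mu_h(s)\,L\mu_{h+1}(s')}{L+1}.$$

Given the latent triple, the observations are independent draws from $O_h(\cdot\mid s)$ and $O_{h+1}(\cdot\mid s')$. By Fact 2.3 the data are realizable, with regression function $f_h(\cdot,a,\cdot)$.

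The oracle therefore has squared error at most $\zeta^2/2$, except with probability $B^{-C}\le\beta$. The law of $(x,x')$ dominates $\frac12\mu_h\otimes\mu_{h+1}$, so Jensen's inequality gives (3). ∎

**Lemma B.3.** *Suppose that (3) holds for all $h$ and $a$. With probability at least $1-\beta$, the output $(\hat\pi,v)$ of $\mathrm{Plan}(k,r)$ satisfies*

$$v-\eta\le J_k^{\hat\pi}(r)\le\sup_\pi J_k^\pi(r)\le v+\eta. \tag{4}$$

*Proof.* Put $e_h=Q_h-T_hV_{h+1}$. By Lemma B.1(1), every policy $\pi$ satisfies

$$J_h^\pi(V_h)\ge J_h^\pi(Q_h)=J_{h+1}^\pi(V_{h+1})+J_h^\pi(e_h)\qquad\text{for }h<k.$$

Also $J_k^\pi(V_k)\ge J_k^\pi(r)$. All these inequalities are equalities for the greedy policy $\hat\pi$. Summing gives

$$\mathbb E[V_1(x_1)]\ge J_k^\pi(r)+\sum_{h<k}J_h^\pi(e_h),$$

with equality for $\hat\pi$. By Lemma B.1(3), conclusion (4) holds whenever

$$\mathcal E:=\big|v-\mathbb E[V_1(x_1)]\big|+L\sum_{h<k}\sum_a\mathbb E_{x\sim\mu_h}|e_h(x,a)|\le\eta.$$

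We bound the mean of $\mathcal E$ over the samples drawn by Plan. Since $|T_hV_{h+1}|\le1$, clipping cannot increase $|e_h|$. The points $z_j$ used for $Q_h$ are independent of $V_{h+1}$. Thus, for fixed $(x,a)$, the average of the terms $\hat f_h(x,a,z_j)V_{h+1}(z_j)\in[-1,1]$ deviates from its mean by at most $m^{-1/2}\le\zeta$ in expectation.

By (3), replacing $\hat f_h$ with $f_h$ changes that mean by at most $\zeta$, on average over $x\sim\mu_h$. So $\mathbb E_{x\sim\mu_h}|e_h(x,a)|$ has expectation at most $2L\zeta$. Similarly, the first term of $\mathcal E$ has expectation at most $\zeta$. Therefore

$$\mathbb E[\mathcal E]\le\zeta+2(H-1)AL^2\zeta\le\beta\eta,$$

and Markov's inequality finishes the proof. ∎

### B.3 Analysis of Algorithm 1

*Proof of Theorem 3.1.* Consider the following events.

- **(a)** Every oracle call satisfies (3).
- **(b)** Every call to Plan satisfies (4).
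- **(c)** Every target $z$ drawn for step $h$ satisfies $\|\hat r_z-r_{\phi(z)}\|_h\le\eta$.
- **(d)** For each $h<H$, every $s$ with $\mu_{h+1}(s)\ge\eta$ is the latent state of a target drawn for step $h$.

Given (3), Lemma B.1(3) bounds the mean of the seminorm in (c) by $LA\zeta\le\beta\eta$. Hence each individual requirement in (a)–(c) fails with probability at most $\beta$, conditional on any history in which the earlier ones hold.

There are at most $H^2SA$ oracle calls, $3HSn$ calls to Plan, and $Hn$ targets. The total failure probability for (a)–(c) is thus at most $5H^2SAn\beta=\delta/2$. If Step 3 is reached, (d) fails with probability at most $HSe^{-n\eta}\le\delta/2$. Assume from now on that none of these failures occurs.

**Step 2 ends with little killing.** Suppose that $\hat\pi$ is appended to $\Gamma$. By (4),

$$\kappa(\hat\pi)>\epsilon/3-\eta\ge HS\sigma.$$

Lemma B.1(4) then gives a pair $(h,s)$ with $h\ge2$ and

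$$1\ge d_h^{\hat\pi}(s)\ge\sigma\,(1+L\mu_h(s)).$$

It follows that $\mu_h(s)<1/(\sigma L)=\sigma/(HS)\le\sigma/|\Gamma|$. So $\hat\pi$ visits $(h,s)$ with probability at least $\sigma$, and no earlier member of $\Gamma$ does.

This can happen at most $(H-1)S<HS$ times, so the algorithm reaches Step 3. At that point, (4) gives

$$\kappa(\pi)\le\epsilon/3+\eta\le\epsilon/2\qquad\text{for every }\pi. \tag{5}$$

**Every target has a representative.** Fix $h<H$. By (4), each value computed in Step 3 is within $\eta$ of $\|\hat r_z-\hat r_{z'}\|_h$. If $\phi(z)=\phi(z')$, then (c) shows that this value is at most $3\eta$.

The members of $Z_h$ therefore have distinct latent states. In particular, once $|Z_h|=S$, every new target fails the value test, so the size cap has no effect. Consequently, every target $z$ has some $z'\in Z_h$, possibly itself, with $\|\hat r_z-\hat r_{z'}\|_h\le4\eta$. By (c),

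$$\|r_{\phi(z)}-\hat r_{z'}\|_h\le5\eta. \tag{6}$$

**The output is a cover.** Fix $h<H$ and $s$. We claim that some returned policy $\hat\pi$ satisfies

$$\bar d_{h+1}^{\hat\pi}(s)\ge\bar d_{h+1}^\pi(s)-12L\eta\qquad\text{for every }\pi. \tag{7}$$

If $\mu_{h+1}(s)<\eta$, then Lemma B.1(2) gives $\bar d_{h+1}^\pi(s)\le L\eta$, and any $\hat\pi$ works.

Otherwise, (d) and (6) give $z'\in Z_h$ with $\|r_s-\hat r_{z'}\|_h\le5\eta$. By (4), the policy returned for $z'$ maximizes $J_h^\pi(\hat r_{z'})$ to within $2\eta$. It therefore maximizes $J_h^\pi(r_s)$ to within $12\eta$, and Lemma B.1(2) gives (7).

Since $12L\eta=\epsilon/2$, combining (2), (5) and (7) yields $d_{h+1}^{\hat\pi}(s)\ge d_{h+1}^\pi(s)-\epsilon$ for every $\pi$. At step $1$, all policies have the same state distribution.

**Complexity.** The output always has at most $1+(H-1)S\le HS$ policies. Each regression sample uses at most two episodes, and each call to Plan uses at most $Hm$. Plan stores the points $z_j$ and the numbers $V_{h+1}(z_j)$, so evaluating $Q_h(x,a)$ takes $O(m)$ steps, with no recursion. Together with the call counts above, this gives the stated bounds for a large enough $C$. ∎

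## Appendix C: Proof of Theorem 3.2

Fix a realizable triple with regression function $f=f(s_1,s_2)$. For any number $a$,

$$\mathbb E[(a-y)^2\mid x_1,x_2]=(a-f)^2+f(1-f). \tag{8}$$

**Lemma C.1.** *Both $M_b$ and $M_\Lambda$ are $\Phi$-decodable Block MDPs.*

*Proof.* We use Fact 2.3. In $M_b$, the law of $(s_2,y)$ given $x_1$ depends only on $s_1$. So the law of the next latent state depends only on $(s_1,a)$. If that state is $s\ne b$, its observation is an independent draw from $q_2(\cdot\mid s)$. If it is $b$, its observation is $b$, by regularity.

In $M_\Lambda$, the law of $(x_1,y)$ given $x_2$ depends only on $s_2$. So the probability of moving to $0$ depends only on $s_2$ and the action. The states $0$ and $1$ emit themselves. ∎

**Lemma C.2.** *With probability at least $1-2\beta$, for every $s$ there is $g_s\in G$ with*

$$\mathbb E\big[\mathbf 1\{s_2=s\}\,(g_s(x_1)-f)^2\big]\le2\eta.$$

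*Proof.* Suppose that both calls in Step 1 succeed. Given $s$, choose $b\ne s$. By (8), in $M_b$ we have

$$d_2^\pi(s)=c_s-\mathbb E\big[\mathbf 1\{s_2=s\}\,(a-f)^2\big],\qquad a\sim\pi(x_1),$$

where $c_s$ does not depend on $\pi$. The policy that rounds $f(\phi(x_1),s)$ to the action grid makes the expectation at most $k^{-2}\le\eta$. Some returned policy therefore makes it at most $2\eta$. By Jensen's inequality, replacing its action by the mean action cannot increase the expectation. ∎

*Proof of Theorem 3.2.* Assume the conclusion of Lemma C.2. Define the loss of a selector by

$$\lambda(\pi)=\mathbb E\big[(g(x_1)-f)^2\big],\qquad g\sim\pi(x_2).$$

By (8), its probability of reaching $1$ is $1-\mathbb E[f(1-f)]-\lambda(\pi)$. Before the first round, take the selector that always chooses the zero function. Its loss is at most $1$.

**One round.** Condition on everything before the round, and let $\pi$ be the current selector. Some event $\{s_2=s\}$ contributes at least $\lambda(\pi)/S$ to its loss. Let $\pi'$ choose $g_s$ on $\phi^{-1}(s)$ and agree with $\pi$ elsewhere. This is a policy for $M_{\Lambda\cup\{g_s\}}$, and

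$$\lambda(\pi')\le(1-1/S)\lambda(\pi)+2\eta.$$

The function $g_s$ is determined before the new block is read. So, with probability at least $1-\beta$, the call for $g_s$ returns a selector of loss at most $\lambda(\pi')+\eta$. We do not need the other calls to succeed.

By Hoeffding's inequality and a union bound, all $W$ estimates are accurate to within $\eta$, with probability at least $1-\beta$. On these two events, the selector that is kept has loss at most

$$(1-1/S)\lambda(\pi)+5\eta.$$

**All rounds.** With probability at least $1-(2R+2)\beta=1-\delta$, the last selector has loss at most

$$e^{-R/S}+5S\eta\le\epsilon.$$

By Jensen's inequality, the returned predictor has squared error at most $\epsilon$.

**Complexity.** Put $D=S/(\epsilon\delta)$. Every action set has size at most $\max(k,R)+1$, and $k,R,1/\eta,1/\beta$ are bounded by polynomials in $D$. Hence each call uses at most $N=N^\circ D^{O(c)}$ episodes and returns at most $K=K^\circ D^{O(c)}$ policies.

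We have $|G|\le2K$ and $W\le2K^2$. Blocks of size $N+\lceil\eta^{-2}\ln(4K^2/\beta)\rceil$ therefore suffice, and the oracle time is $\operatorname{poly}(D)\,(KN+K^2\log_2(2K))$. Since $K^\circ\le N^\circ$, both stated bounds follow. ∎

## Appendix D: Proof of Theorem 4.1

**Lemma D.1.** *Suppose that we can sample a realizable triple $(x_1,x_2,y)$, and can independently resample $(x_2,y)$ given any previously drawn $x_1$. Let $\rho\in(0,1/2)$, $k=\lceil4S/\rho^2\rceil$, and $0<\gamma\le(\rho/(4k))^2$. Then $2k$ calls to one-context regression, with both tolerances $\gamma$, produce a predictor of squared error at most $\rho$ with probability at least $1-\rho$.*

*Proof.* Draw independent copies $u_1,\dots,u_k$ of $x_1$. For each $i$, regress $y$ on $x_2$ using samples conditioned on $x_1=u_i$. This problem is realizable, with regression function $f(\phi(u_i),\cdot)$. Call the output $g_i$, and put

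$$e_i(s)=\mathbb E\big[(g_i(x_2)-f(s_1,s_2))^2\;\big|\;s_1=s\big].$$

By Fact 2.3, the law of $(x_2,y)$ given $x_1$ depends only on $s_1$. A successful call therefore gives $e_i(\phi(u_i))\le\gamma$.

Next, using fresh triples, regress a Bernoulli label of mean $(g_i(x_2)-y)^2$ on $x_1$. By the same fact and (8), this problem is realizable, with regression function

$$\ell_i(s_1)=e_i(s_1)+\mathbb E[f(1-f)\mid s_1].$$

Call the output $\hat\ell_i$. On input $(x_1,x_2)$, predict $g_j(x_2)$, where $j$ minimizes $\hat\ell_j(x_1)$. Conditional on $x_1$, the squared error is

$$e_j(s_1)\le\min_i e_i(s_1)+\sum_i\big|\hat\ell_i(x_1)-\ell_i(s_1)\big|.$$

Let $p$ be the law of $s_1$, and let $U$ be the $p$-mass of the states missed by $u_1,\dots,u_k$. If all calls succeed, the total squared error is at most

$$U+\gamma+k\sqrt\gamma\le U+\rho/2.$$

Finally, $\mathbb E[U]=\sum_sp(s)(1-p(s))^k\le S/k\le\rho^2/4$. So $U\le\rho/2$ except with probability $\rho/2$. The calls fail with total probability at most $2k\gamma\le\rho/2$. ∎

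*Proof of Theorem 4.1.* For the triples in Fit, reset access lets us resample $(x',y)$ given $x$. Toss the coin for $y$, and then either draw a successor of $(x,a)$ or draw from $\mu_{h+1}$.

Replace each oracle call in Fit by Lemma D.1, with $\rho=\zeta^2/2\le\beta$ and $\gamma=B^{-C}$ for a large enough $C$. Lemma B.2 remains valid, and the rest of Appendix B is unchanged. Each episode costs at most $H$ queries. The number $k$ is polynomial in $B$, and each new predictor is evaluated in $O(k)$ steps. The query and time bounds follow. ∎
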